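# Non-Concave Network Utility Maximization in Connectionless Networks: The Exact Approximation Threshold and a Fully Distributed Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of the optimal utility can be secured efficiently in a connectionless network with non-concave utilities. Suppose that routes have at most $H$ hops and that link capacities are at least $B$ times the peak rate. For every family of non-decreasing utilities we define a function $\Gamma$ in terms of effective bandwidths. We prove that the best approximation ratio is $\Gamma((\ln H)/B)+o(1)$ as $\max\{H,B\}\to\infty$. A fully distributed algorithm attains this ratio, whatever the size of the network, by solving the convex relaxation of Wang et al. and adding $O(H)$ rounds of local randomization. No centralized polynomial-time algorithm does better unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Unconditionally, the same function gives the worst-case duality gap, and neither Lasserre relaxations of sublinear order nor algorithms with a sublogarithmic number of rounds can beat it. We evaluate $\Gamma$ in closed form for sigmoidal utilities. For unrestricted networks the threshold is the least ratio of a utility to its concave envelope, so the unrounded convex relaxation is already optimal.

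## 1. INTRODUCTION

Video and voice applications value bandwidth in jumps: extra rate is of little use until it supports the next level of quality [1]. Network utility maximization (NUM) describes such users by sigmoidal or step-like utilities. The price-based rate control of Kelly et al. [2], which is optimal for concave utilities, then loses its guarantee.

A large network also needs a solution in which nodes talk only to their neighbors. Two questions follow. How much of the optimal utility can be secured efficiently? How much more is lost by insisting on a distributed algorithm?

Reference [3] shows that self-regulating sigmoidal users approach optimality in a many-user limit. Reference [4] gives conditions under which link prices still lead to a global optimum. Reference [5] applies centralized sum-of-squares relaxations. Wang et al. [6] introduce a moment relaxation for connectionless networks and solve it by a fully distributed primal-dual algorithm, DPDA. Their simulations are nearly optimal, but their convergence theorem concerns only the relaxation. Shapley–Folkman bounds on the remaining gap [7, 8] are additive and grow with the number of links.

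Multiplicative guarantees are known for all-or-nothing users on fixed routes. References [9, 10] treat this case as a sparse packing program, and [9] determines its integrality gap up to a constant factor. Exact thresholds for individual objective functions are known for concave coverage [11]. Reference [12] proves that a linear relaxation is optimal for monotone constraint problems under the Unique Games Conjecture, but its reduction does not preserve the hop count. A proof of that conjecture has been announced [13]. It is not used here.

This paper answers both questions for every family of utilities, with an error that vanishes as the hop bound or the capacity grows. The answer is a formula in terms of effective bandwidths, and decentralization costs nothing. Effective bandwidths normally measure randomness already present in the traffic [14, 15]. Here the sources introduce the randomness deliberately, and the main work is to show that no efficient method can do better.

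## 2. NOTATION

Traffic is treated as a fluid. Let $\mathcal S$ be the set of sources and $\mathcal L$ the set of links. Link $l$ has capacity $c_l$, shared by both directions if it is bidirectional. Rates are measured in units of the peak rate, so they lie in $[0,1]$.

The next-hop sets of source $s$ form an acyclic graph, whose paths from $s$ to its destination are called *routes*. Splitting fractions at the nodes define a unit flow $f_s$, where $f_{s,l}$ is the share of the traffic of $s$ that crosses $l$. If all routes have at most $H$ links, then

$$0\le f_{s,l}\le1,\qquad \sum_l f_{s,l}\le H. \tag{1}$$

A *lottery* is a random rate $R\in[0,1]$. Its *effective bandwidth* with parameter $\lambda>0$ is

$$\beta_\lambda(R)=\lambda^{-1}\ln \mathbb E e^{\lambda R},\qquad\text{and}\qquad\beta_0(R)=\mathbb E R .$$

For $u>0$, let $a(u)$ be the root in $(0,1)$ of $a-1-\ln a=u$. We write $[m]=\{1,\dots,m\}$. A law on $\Omega^m$ is *pairwise uniform* if every two coordinates are uniform on $\Omega^2$.

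## 3. PROBLEM FORMULATION

A *utility* is a non-decreasing, right-continuous function $U:[0,1]\to\mathbb R_+$ with $U(0)=0<U(1)$. A lower peak rate is modeled by keeping $U$ constant beyond it. Examples are staircases, sigmoids, and the monotone *polynomial-like* utilities of [6], namely $U(r)=P(r^{1/\ell})$ with $P$ a polynomial of degree at most $\ell$.

The traffic allocation problem is

$$\mathrm{OPT}=\max_{r,f}\sum_{s\in\mathcal S}U_s(r_s)\quad\text{subject to}\quad \sum_s f_{s,l}\,r_s\le c_l\ \ (l\in\mathcal L),\qquad 0\le r_s\le1. \tag{2}$$

Guaranteed minimum rates are zero, as in the simulations of [6].

Fix any nonempty family $\mathcal U$ of utilities. Let $\mathrm{NUM}(H,B)$ be the class of instances in which every $U_s$ belongs to $\mathcal U$, routes have at most $H\ge2$ links, and capacities are at least $B>0$. The size of the network is unrestricted, and utilities can be evaluated by an oracle. An algorithm has *ratio* $\rho$ if, on every instance, its output is feasible and has expected utility at least $\rho\cdot\mathrm{OPT}$.

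## 4. MAIN RESULTS

We first define the threshold, then give an algorithm that reaches it, and finally show that it cannot be exceeded.

### 4.1. Convex relaxation and threshold function

For $\lambda\ge0$ define

$$U^{[\lambda]}(x)=\max\{\mathbb E\,U(R):\ \beta_\lambda(R)\le x\}. \tag{3}$$

This problem has a single moment constraint, so a lottery with at most two values attains the maximum. The function $\hat U=U^{[0]}$ is the concave envelope of $U$. Let $\mathrm{REL}\ge\mathrm{OPT}$ be the value of (2) with $\hat U_s$ in place of $U_s$. It is also the Lagrangian dual value of (2).

For polynomial-like utilities, this is the relaxation of [6] with the measure of $y=R^{1/\ell}$ supported on $[0,1]$ rather than on a symmetric interval. Indeed, its constraints $\mathbb E y^j\le x^{j/\ell}$, $j\le\ell$, all follow from $\mathbb E R\le x$ by Jensen's inequality.

For $0<\theta<\infty$ put

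$$\Gamma(\theta)=\inf_{(U_i,x_i)}\ \sup_{0<t<1}\ \frac{\sum_i U_i^{[\theta/t]}\big((1-t)x_i\big)}{\sum_i\hat U_i(x_i)}. \tag{4}$$

The infimum is over nonempty finite lists with $U_i\in\mathcal U$ and $x_i\in(0,1]$, repetitions allowed. Also put

$$\Gamma(0)=1,\qquad \Gamma(\infty)=\inf_{U\in\mathcal U,\ 0<x\le1}U(x)/\hat U(x).$$

In (4), each source gives up a share $t$ of its relaxed rate and spends the rest on the best lottery it can afford. A link then overflows with probability at most $e^{-\theta B}$, which is $1/H$ when $\theta=(\ln H)/B$. The sums appear because different sources must agree on $t$.

**Proposition 1.** *(a) $\Gamma$ is non-increasing and continuous on $[0,\infty]$.*

*(b) For $0<\theta<\infty$ and $\varepsilon>0$ there are $\theta'>\theta$ and a random variable $t\in(0,1)$ with finitely many values such that, for all $U\in\mathcal U$ and $x\in[0,1]$,*

$$\mathbb E_t\,U^{[\theta'/t]}\big((1-t)x\big)\ge(\Gamma(\theta)-\varepsilon)\,\hat U(x).$$

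*Proof.* See Appendix A. ∎

### 4.2. Algorithm EBRA

The effective-bandwidth rate allocation algorithm (EBRA) has two parameters, $\theta'$ and $t$. Write $\lambda=\theta'/t$.

> **Algorithm 1 (EBRA).**
> 1. Compute a feasible point $(x,f)$ of the convex relaxation.
> 2. Each source independently draws $R_s$ from a lottery attaining $U_s^{[\lambda]}((1-t)x_s)$, and announces it along its next hops.
> 3. Each link $l$ vetoes every source $s$ with $f_{s,l}>0$ for which $\sum_{u:\,f_{u,l}\le f_{s,l}}f_{u,l}R_u>c_l$. Vetoes are relayed upstream.
> 4. Vetoed sources set $r_s=0$, and the others set $r_s=R_s$. The splitting fractions are unchanged.
>
> If $\theta'=\infty$, steps 2–4 are replaced by $r_s=x_s$.

The ordering by size in step 3 comes from [9, 10].

**Theorem 1.** *The output of EBRA is always feasible, and steps 2–4 take $O(H)$ rounds. If $1\le\theta'B<\infty$, then for each fixed $t$ and every source,*

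$$\mathbb E\,U_s(r_s)\ge\big(1-He^{\lambda-\theta'B}\big)\,U_s^{[\lambda]}\big((1-t)x_s\big). \tag{5}$$

*Moreover, for every $\varepsilon>0$ there is $N_0$ with the following property. If $\max\{H,B\}\ge N_0$, then $\theta'$ and the law of $t$ can be chosen, depending only on $\mathcal U,\varepsilon,H,B$, so that every source satisfies*

$$\mathbb E\,U_s(r_s)\ge\Big(\Gamma\big(\tfrac{\ln H}{B}\big)-\varepsilon\Big)\hat U_s(x_s). \tag{6}$$

*Proof.* See Appendix B. ∎

EBRA is fully distributed. A source needs only its own utility and rate, and a link needs only the announcements that cross it. The common parameter $t$ is drawn once, without reference to the instance.

**Remark 1.** For polynomial-like utilities, step 1 can use DPDA. After $K$ iterations its averages miss optimality and feasibility by $O(1/K)$, with a constant depending on the instance [6, 16]. Let each node split traffic in proportion to its averaged outgoing rates. By acyclicity, this restores flow conservation and changes link flows by $O(1/K)$. Let each source then divide its rate by the largest overload factor on its links, if any is overloaded. The resulting point is feasible, and EBRA has ratio $\Gamma((\ln H)/B)-\varepsilon-O(1/K)$.

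### 4.3. Optimality of EBRA

For polynomial-like utilities and single routes, (2) is a polynomial program in the variables $r_s^{1/\ell}$. Let $\mathrm{LAS}_d$ be the value of its full Lasserre relaxation of order $d$ [17], which includes joint moments of different sources. The following converse is the main result of this paper.

**Theorem 2.** *For every $\varepsilon>0$ there is $N_0$ such that the following holds for $\mathrm{NUM}(H,B)$ whenever $\max\{H,B\}\ge N_0$ and $\rho=\Gamma((\ln H)/B)+\varepsilon<1$.*

*(i) No randomized polynomial-time algorithm has ratio $\rho$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) No distributed algorithm that uses $o(\log N)$ rounds on networks with $N$ nodes has ratio $\rho$. This holds even with unlimited computation, unlimited message size and shared randomness.*

*(iii) There are arbitrarily large instances with $\mathrm{OPT}\le\rho\cdot\mathrm{REL}$. If the utilities are polynomial-like, these instances also satisfy $\mathrm{OPT}\le\rho\cdot\mathrm{LAS}_d$ for some $d=\Omega(|\mathcal S|)$.*

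*Statements (i) and (ii) remain true if all links are bidirectional and of equal capacity, and the algorithm may ignore the next-hop sets and use any paths.*

*Proof.* See Appendices C and D. ∎

Theorems 1 and 2 show that the best efficient ratio and the worst-case value of $\mathrm{OPT}/\mathrm{REL}$ are both $\Gamma((\ln H)/B)+o(1)$.

**Corollary 1.** *If the hop count is unrestricted, an optimal solution of the convex relaxation has ratio $\Gamma(\infty)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has a larger constant ratio, however large the fixed capacity bound $B$ is.*

*Proof.* Use $U\ge\Gamma(\infty)\hat U$, and let $H\to\infty$ in Theorem 2. ∎

**Remark 2.** The hierarchy in [6] is convex only up to level $\ell$. By Theorem 2(iii), replacing it with the full Lasserre hierarchy gives no better worst-case guarantee at any sublinear order.

## 5. EXAMPLES

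Call $U$ *sigmoidal* if, for some $b\in(0,1]$, the function $U(r)/r$ is non-decreasing on $(0,b]$ and $U=\hat U$ on $[b,1]$. This covers the usual S-shaped utilities, convex utilities and single steps.

**Proposition 2.** *Let $0<\theta<\infty$.*

*(a) For the family of all utilities, $\Gamma(\theta)=a(\theta)$.*

*(b) For a single sigmoidal utility,*

$$\Gamma(\theta)=\sup_{0<z\le b}\ a(\theta z)\,\frac{U(z)/z}{U(b)/b}.$$

*(c) For the family of polynomial-like utilities of order $\ell$,*

$$C_\ell\le\frac1{\Gamma(\infty)}\le C_\ell+1,\qquad\text{where } C_\ell=\binom{\ell-1}{\lfloor(\ell-1)/2\rfloor}^2 .$$

*Proof.* See Appendix E. ∎

For the order $\ell=6$ used in [6], the relaxation is therefore within a factor 101 of the optimum on every network. No efficient algorithm guarantees a factor below 100 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Table I shows how much better the situation is when $\theta$ is small.

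**Table I. VALUES OF $\Gamma(\theta)$**

| Utilities | $\theta=0.01$ | $\theta=0.1$ | $\theta=1$ | $\theta=5$ |
|---|---|---|---|---|
| all | 0.865 | 0.617 | 0.159 | 0.0025 |
| $r^2$ | 0.865 | 0.617 | 0.162 | 0.032 |
| $r^{3/2}$ | 0.865 | 0.617 | 0.225 | 0.101 |

The choice of lottery matters. For $U=r^2$ and $\theta\ge0.8$, the threshold is approximately $0.162/\theta$. Ordinary randomized rounding uses only the rates 0 and 1. It is thus limited to the threshold $a(\theta)\sim e^{-1-\theta}$ of the unit step, which is exponentially smaller.

## 6. CONCLUSIONS AND DIRECTIONS FOR FUTURE RESEARCH

Formula (4) gives the approximation threshold and the worst-case duality gap of non-concave NUM for every family of utilities, and a fully distributed algorithm attains it.

The bound (5) is non-asymptotic, but the matching converse requires large $\max\{H,B\}$. Exact thresholds for small $H$ and $B$ are not determined here. Nor are the thresholds for networks with a single destination or with positive guaranteed rates.

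## APPENDIX A. PRELIMINARY RESULTS AND PROOF OF PROPOSITION 1

### A.1. Preliminary results

By Jensen's inequality, $\beta_\lambda(R)$ is non-decreasing in $\lambda$. Convexity of the exponential and concavity of $\hat U$ give

$$\ln\mathbb E e^{\lambda R}\le(e^\lambda-1)\,\mathbb E R,\qquad \hat U(\kappa x)\ge\kappa\hat U(x)\quad(0\le\kappa\le1). \tag{7}$$

The proof of Theorem 2 uses three published results.

**Lemma 1** (smooth Label Cover [18, 19]). *For every $\tau>0$ there are $D,D'$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $W\cup W'$, with a map $\pi_{wu}:[D]\to[D']$ for each edge $(w,u)$. For each $w\in W$ and $j\ne j'$, at most a fraction $\tau$ of the neighbors $u$ have $\pi_{wu}(j)=\pi_{wu}(j')$. A labeling $\sigma$ satisfies an edge if $\pi_{wu}(\sigma(w))=\sigma(u)$. One must decide whether some labeling satisfies all edges, or none satisfies more than a fraction $\tau$.*

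**Lemma 2** (hypercontractivity [20]). *Let $T_\varrho$ be the operator on the Boolean cube that resamples each bit with probability $1-\varrho$. Then $\|T_\varrho g\|_{1+\varrho^{-2}}\le\|g\|_2$.*

**Lemma 3** ([21, Theorem 1.2 and Section 2]). *Fix $k\ge3$ and a subset of $\Omega^k$ that supports a pairwise uniform law. Impose it as a constraint on $O(n)$ independent, uniformly random $k$-tuples of distinct variables out of $n$. With high probability there is a pseudoexpectation of degree linear in $n$ that satisfies all constraints.*

Here such a pseudoexpectation is a normalized linear functional on polynomials, up to that degree, in the indicators of the variables' values. It is non-negative on squares and vanishes on multiples of the indicator that a given constraint is violated.

### A.2. Proof of Proposition 1

Monotonicity of $\Gamma$ on $(0,\infty)$, and the bound $\Gamma\le1$, follow from monotonicity of $\beta_\lambda$.

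Fix $\Theta\ge\theta$ and $\delta\in(0,1)$. Put $\kappa=2\Theta/(e^{4\Theta}-1)\le1/2$ and $\theta'=(1+\kappa\delta/2)\theta$. Let $\mathcal T$ consist of $1/2$ and the multiples of $\kappa\delta/2$ in $(0,1)$. We claim that every $t\in(0,1)$ has a $t'\in\mathcal T$ such that, for all $R$ and $x$,

$$\beta_{\theta/t}(R)\le(1-t)(1-\delta)x\quad\Longrightarrow\quad\beta_{\theta'/t'}(R)\le(1-t')x .$$

If $1-t\le\kappa$, take $t'=1/2$. Then (7) gives $\beta_{2\theta'}(R)\le\beta_{4\Theta}(R)\le\mathbb E R/(2\kappa)\le x/2$. Otherwise round $(1+\kappa\delta/2)t$ up to a multiple $t'$ of $\kappa\delta/2$. Then $\theta'/t'\le\theta/t$ and $1-t'\ge1-t-\kappa\delta\ge(1-\delta)(1-t)$. This proves the claim.

Apply (4) to the list $(U_i,(1-\delta)x_i)$. The claim and (7) show that every list satisfies

$$\max_{t\in\mathcal T}\sum_iU_i^{[\theta'/t]}\big((1-t)x_i\big)\ge(1-\delta)\Gamma(\theta)\sum_i\hat U_i(x_i). \tag{8}$$

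Hence $\Gamma(\theta')\ge(1-\delta)\Gamma(\theta)$ for all $\theta\le\Theta$, which gives continuity on $(0,\infty)$.

For each $(U,x)$, form the vector in $\mathbb R^{\mathcal T}$ with entries $U^{[\theta'/t]}((1-t)x)-(1-\delta)\Gamma(\theta)\hat U(x)$. By (8), no finite sum of these vectors lies in the open negative orthant. By rational approximation, neither does any convex combination. A separating hyperplane gives a probability vector on $\mathcal T$ whose inner product with each of them is non-negative. Taking $\delta\le\varepsilon$ proves (b).

It remains to treat the endpoints. Constant lotteries and $t\to0$ give $\Gamma(\theta)\ge\Gamma(\infty)$. If $0<x'<x$ and $\beta_\theta(R)\le x'$, then $\Pr[R>x]\le e^{-\theta(x-x')}$. Therefore

$$\Gamma(\theta)\le\big(U(x)+U(1)e^{-\theta(x-x')}\big)/\hat U(x').$$

Letting $\theta\to\infty$ and then $x'\uparrow x$ proves continuity at $\infty$.

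Finally, let $a=a(\theta)$ and $\lambda=\ln(1/a)$, so that $\lambda-\theta=1-a$. Play a lottery attaining $\hat U(x)$ with probability $a$, and play 0 otherwise. By (7), $\ln\mathbb E e^{\lambda R}\le(1-a)x=(\lambda-\theta)x$. The choice $t=\theta/\lambda$ in (4) gives

$$\Gamma(\theta)\ge a(\theta), \tag{9}$$

and $a(\theta)\to1$ as $\theta\to0$. ∎

## APPENDIX B. PROOF OF THEOREM 1

On a link $l$, take a surviving source with the largest $f_{s,l}$. The test it passed counted every surviving source, so the link is not overloaded. Announcements and vetoes each travel at most $H$ hops.

Fix $s$ and $l$ with $f=f_{s,l}>0$. A veto of $s$ by $l$ implies

$$Y:=\sum_{u\ne s,\ f_{u,l}\le f}(f_{u,l}/f)R_u>c_l/f-1 .$$

The variable $Y$ is independent of $R_s$. Since $f_{u,l}/f\le1$, Jensen's inequality and feasibility of $x$ give

$$\ln\mathbb E e^{\lambda Y}\le\sum_u(f_{u,l}/f)\,\lambda\beta_\lambda(R_u)\le\lambda(1-t)c_l/f .$$

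By Markov's inequality, the veto has probability at most $e^{\lambda-\theta'B/f}$ given $R_s$. This is at most $fe^{\lambda-\theta'B}$, because $\theta'B(1/f-1)\ge\ln(1/f)$. Summing over $l$ and using (1) proves (5).

For (6), use Proposition 1(a) to choose $0=\vartheta_0<\vartheta_1<\dots<\vartheta_J=\infty$, $J\ge2$, so that $\Gamma$ drops by at most $\varepsilon/3$ between consecutive points. Suppose $(\ln H)/B\in[\vartheta_{j-1},\vartheta_j]$.

If $j=J$, take $\theta'=\infty$ and use $U\ge\Gamma(\infty)\hat U$. Otherwise take the parameters of Proposition 1(b) for $\vartheta_j$ and $\varepsilon/3$. Now $H\le e^{\vartheta_jB}$, so $B$ is large whenever $\max\{H,B\}$ is. Only finitely many values of $\lambda$ occur. Hence, for large $N_0$,

$$He^{\lambda-\theta'B}\le e^{\lambda-(\theta'-\vartheta_j)B}\le\varepsilon/3,$$

and (5) gives (6). ∎

## APPENDIX C. BALANCED VERSUS INDEPENDENT SAMPLES

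Let $\Omega$ be the field with $M=2^\nu$ elements, also viewed as $\{0,1\}^\nu$. A word over $\Omega$ is *$\delta$-balanced* if no letter has frequency above $(1+\delta)/M$.

**Theorem 3.** *For all $M$ and $\delta\in(0,1)$ there is $k$ such that the $\delta$-balanced words in $\Omega^k$ support a pairwise uniform law, and the following holds for every $\gamma>0$. Given a finite set $V$ and a law $\mathcal D$ on $V^k$, it is NP-hard to distinguish between two cases.*

- *YES: some coloring $\chi:V\to\Omega$ with equal color classes makes $(\chi(v_1),\dots,\chi(v_k))$ $\delta$-balanced with probability at least $1-\gamma$.*
- *NO: every $g:V\to[0,1]$ satisfies $\mathbb E_{\mathcal D}\prod_jg(v_j)\ge(\mathbb E g)^k-\gamma$, where $\mathbb E g$ is the average over $V$.*

Soundness of this kind is obtained from Unique Games in [22], and from Label Cover for parity in [23]. Our test with one exceptional block is adapted from [24], and the replacement argument follows the invariance method [25]. We need the full value $(\mathbb E g)^k$, since any loss exponential in $k$ would change the threshold.

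*Proof.* **Block laws.** Choose an integer $Q\ge2M/\delta$. Let $m=M^d$, and let $C\subset\Omega^m$ be the code of affine functions on $\Omega^d$. It has $Mm$ words, and the uniform law on each of its cosets is pairwise uniform.

By Hoeffding's inequality, the fraction of cosets containing a word that is not $\delta/2$-balanced is at most $M^2m\,e^{-m\delta^2/(2M^2)}$. Fix $d$ so that this is at most $1/Q$. Let $\mu_0$ be uniform on the union of the other cosets, let $\mu$ be uniform on $\Omega^m$, and put

$$\mu_1=Q\mu-(Q-1)\mu_0 .$$

Both $\mu_0$ and $\mu_1$ are pairwise uniform probability laws. Set $k=Qm$. Any $Q-1$ blocks from the support of $\mu_0$, together with one arbitrary block, form a $\delta$-balanced word. In particular, $\mu_0^{\otimes Q}$ proves the first assertion.

**Reduction.** Fix a rational $\xi\in(0,1)$ with $k\nu\xi\le\gamma$. Given an instance from Lemma 1, let $V=W\times\Omega^D$ and sample $\mathcal D$ as follows.

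1. Choose $u\in W'$ uniformly, and independent uniform neighbors $w_1,\dots,w_Q$ of $u$.
2. Choose a uniformly random map $\iota:[D']\to[Q]$.
3. For each $h\in[Q]$, independently form an $m\times D$ matrix $X^h$ with independent columns. Column $j$ has law $\mu_1$ if $\iota(\pi_{w_hu}(j))=h$, and law $\mu_0$ otherwise.
4. Resample every bit with probability $\xi$. Output the $k$ pairs $(w_h,z)$, where $z$ runs over the rows of $X^h$.

**Completeness.** If $\sigma$ satisfies all edges, put $\chi(w,z)=z_{\sigma(w)}$. The labels $\sigma(w_h)$ all project to $\sigma(u)$, so exactly one of the $Q$ columns read by $\chi$ has law $\mu_1$. Step 4 touches these columns with probability at most $k\nu\xi\le\gamma$.

**Soundness.** Put $g_w=T_{1-\xi}\,g(w,\cdot)$. The expectation to be bounded is that of $\prod_h\prod_zg_{w_h}(z)$, with step 4 omitted. Let $E_j$ average over the $j$-th letter, and put

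$$\partial_j=\mathrm{id}-E_j,\qquad I_j(w)=\|T_{\sqrt{1-\xi}}\,\partial_jg(w,\cdot)\|_2^2 .$$

The Fourier expansion gives $\sum_jI_j(w)\le\max_i i(1-\xi)^i\le1/\xi$. Since $|\partial_jg_w|\le1$, Lemma 2 gives

$$\mathbb E|\partial_jg_w|^3\le\mathbb E|\partial_jg_w|^{2+\xi}\le I_j(w)^{1+\xi/2}.$$

For $\zeta>0$ let $J_w=\{j:I_j(w)>\zeta\}$. Then

$$|J_w|\le F:=\frac1{\xi\zeta},\qquad\sum_{j\notin J_w}\mathbb E|\partial_jg_w|^3\le\frac{\zeta^{\xi/2}}{\xi}. \tag{10}$$

Condition on $u$, the $w_h$ and $\iota$. One at a time, replace by $\mu$ the law of each column $j\notin J_{w_h}$ of each $X^h$. Every row is uniform on $\Omega^D$ throughout.

To bound one replacement, expand $\prod_z(E_jg_{w_h}(z)+\partial_jg_{w_h}(z))$ over the $m$ rows. A term with at most two factors $\partial_jg_{w_h}$ depends on at most two entries of the column, so its expectation does not change. By Hölder's inequality, every other term has expectation at most $\mathbb E|\partial_jg_{w_h}|^3$ in absolute value. By (10), all replacements together change the expectation by at most $Q2^{m+1}\zeta^{\xi/2}/\xi$. Choose $\zeta$ so that this is at most $\gamma/2$.

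Suppose the labels $\pi_{w_hu}(j)$, for $h\in[Q]$ and $j\in J_{w_h}$, are all distinct. Averaging over $\iota$ then makes the remaining columns independent with law $\mu$. The conditional expectation becomes $\prod_h(\mathbb E g_{w_h})^m$.

For a given $h$, two of its labels coincide with probability at most $F^2\tau$, by smoothness. For given $h\ne h'$, let $p$ be the probability of a coincidence between their labels. Label each $w$ by a random element of $J_w$. Label each $u$ by the projection of a random element of $J_{w'}$, for a random neighbor $w'$. Use arbitrary labels where these sets are empty. This labeling satisfies an expected fraction at least $p/F^2$ of the edges, so $p\le F^2\tau$.

Choose $\tau$ with $Q^2F^2\tau\le\gamma/2$. Then

$$\mathbb E_{\mathcal D}\prod_jg(v_j)\ge\mathbb E_u\Big[\big(\mathbb E_{w\mid u}(\mathbb E g_w)^m\big)^Q\Big]-\gamma\ge(\mathbb E g)^k-\gamma,$$

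by two applications of Jensen's inequality. ∎

## APPENDIX D. PROOF OF THEOREM 2

Fix $\theta\in(0,\infty)$ and a small $\varepsilon>0$. We prove (i)–(iii) for all large $B$, with at most $e^{\theta B}$ hops, and for every constant

$$\rho>\frac{\Gamma(\theta)+2\varepsilon}{1-4\varepsilon}.$$

This implies the theorem, as follows. Take the grid of Appendix B for the accuracy in the theorem, and suppose $(\ln H)/B\in[\vartheta_j,\vartheta_{j+1}]$. The case $j=0$ is excluded by $\rho<1$. Otherwise apply the statement with a sufficiently small $\varepsilon$, with $\theta=\vartheta_j$, and with capacity bound $(\ln H)/\vartheta_j\ge B$. This bound is large whenever $\max\{H,B\}$ is.

### D.1. Choice of constants

By continuity of $\Gamma$, there are $\theta_0\in(0,\theta)$ and a list $(U_i,x_i)_{i\in[q]}$ such that, with $Z=\sum_i\hat U_i(x_i)$,

$$\sum_iU_i^{[\theta_0/t]}\big((1-t)x_i\big)\le(\Gamma(\theta)+\varepsilon)Z\qquad\text{for all }t\in(0,1). \tag{11}$$

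Fix $\theta_0<\theta_1<\theta_2<\theta$. Choose $\delta\in(0,1)$ with $(1+\delta)\theta_1<\theta_2$ and $(1+\delta)^{-2}>1-\varepsilon$. Put $y_i=x_i/(1+\delta)$.

For a large $M=2^\nu$ there are maps $\phi_i:\Omega\to[0,1]$ whose averages over $\Omega$ satisfy

$$\mathbb E\phi_i\le y_i/(1+\delta),\qquad \mathbb E\,U_i(\phi_i)\ge(1-\varepsilon)\hat U_i(x_i). \tag{12}$$

To obtain them, multiply the probabilities of a two-point lottery attaining $\hat U_i(x_i)$ by $(1+\delta)^{-2}$. Round them down to multiples of $1/M$, and put the remaining mass at 0.

Take $k$ from Theorem 3. The sum of $\phi_i$ over a $\delta$-balanced word of length $k$ is at most $ky_i$. Put $L=\theta_2/\delta$, and choose $\eta$, the reciprocal of an integer, with

$$3\eta\le(\theta_1-\theta_0)\min_ix_i/L. \tag{13}$$

None of these constants depends on $B$.

Every link will have capacity $c=\lceil B\rceil+qk$. A *profile* is a nonzero vector $(p_1,\dots,p_q)$ of non-negative integers with $k\sum_ip_iy_i\le c$. There are $B^{O(1)}$ profiles, and their entries are $O(B)$.

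### D.2. Rare overflow forces a common parameter

**Lemma 4.** *The following holds for all large $B$. Let $S_1,\dots,S_q\in[0,k]$ be random variables. Suppose that, for every profile, the sum $X$ of $p_i$ independent copies of each $S_i$ satisfies $\Pr[X>c]<e^{-\theta_2B}$. Then some $\lambda\in[\theta_1,L]$ satisfies*

$$\Lambda_i(\lambda):=\ln\mathbb E e^{\lambda S_i}\le k(\lambda-\theta_1)x_i\qquad\text{for all }i .$$

*Proof.* Suppose not. Since $\Lambda_i\ge0$, no $\lambda\in[0,\theta_1)$ works either. The $\Lambda_i$ are convex, so the minimax theorem gives a probability vector $\sigma$ with

$$\sum_i\sigma_i\frac{\Lambda_i(\lambda)}{kx_i}\ge\lambda-\theta_1\qquad(0\le\lambda\le L).$$

The numbers $p_i=\lceil\sigma_iB/(ky_i)\rceil$ form a profile. For this profile, on $[0,L]$,

$$\Lambda(\lambda):=\ln\mathbb E e^{\lambda X}\ge(1+\delta)B(\lambda-\theta_1).$$

Put $c^+=c+B^{2/3}$ and $\psi(\lambda)=\Lambda(\lambda)-\lambda c^+$. For large $B$ we have $\psi\ge-(1+\delta)\theta_1B$ on $[0,L]$. We also have $\psi(L)>0=\psi(0)$, because $\delta L>(1+\delta)\theta_1$. A minimizer $\lambda^*$ of $\psi$ on $[0,L]$ is therefore below $L$. Hence $\Lambda'(\lambda^*)\ge c^+$, with equality unless $\lambda^*=0$.

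Tilt the law by the density $e^{\lambda^*X-\Lambda(\lambda^*)}$. Under the tilted law, $X$ is a sum of $O(B)$ bounded independent terms and has mean $\Lambda'(\lambda^*)$. By Chebyshev's inequality, $|X-\Lambda'(\lambda^*)|<B^{2/3}$ with tilted probability at least $1/2$. On this event $X>c$. Undoing the tilt gives

$$\Pr[X>c]\ge\tfrac12e^{\psi(\lambda^*)-LB^{2/3}}\ge e^{-\theta_2B}$$

for large $B$, a contradiction. ∎

### D.3. The network

The construction reduces degrees by sampling, as in [26], and excludes detours by large girth, as in [27].

Take $(V,\mathcal D)$ and a multiple $n$ of $|V|$. For each $i\in[q]$, create $n$ sources of *type* $i$ with utility $U_i$, namely $n/|V|$ copies of each $v\in V$. A *group* of type $i$ is obtained by sampling $(v_1,\dots,v_k)$ from $\mathcal D$ and replacing each entry by an independent uniform copy of that type. Its $k$ positions are called *slots*.

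For each profile create $\Delta n$ vertex-disjoint *shared links*, where

$$\Delta=\big\lceil e^{\theta_2B}\big(1+q\ln(1+1/\eta)\big)\big\rceil .$$

Give each of these links $p_i$ independent groups of each type $i$. The total number of slots is $\bar dn$, where $\bar d=e^{\theta_2B}B^{O(1)}$.

With probability at least $1-e^{-n}$, the following property holds.

> **(P)** Suppose an assignment of rates in $\{0,\eta,\dots,1\}$ overloads no shared link, with loads summed over slots. Then, for every profile, it overloads a freshly sampled link with probability less than $e^{-\theta_2B}$.

Indeed, there are $(1+1/\eta)^{qn}$ assignments. One that violates the conclusion overloads none of the sampled links with probability at most $\exp(-e^{-\theta_2B}\Delta n)$.

Call a set of sources *negligible* if it has at most $\varepsilon Zn/\max_iU_i(1)$ members. Such a set contributes at most $\varepsilon Zn$ to the utility. We delete two sets.

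First, delete the sources occupying more than $(e^{\theta B}-1)/2$ slots. There are at most $2\bar dn/(e^{\theta B}-1)$ of them, which is negligible for large $B$.

Second, consider the incidence multigraph of sources and shared links, with one edge per slot. Let $K$ be $\bar d$ times the largest number of slots on a link. A cycle through $j$ links is specified by $j$ ordered pairs of slots, each pair on one link, so there are at most $(Kn)^j$ candidates. Each candidate requires $j$ disjoint pairs of slots to hold equal sources, which has probability at most $(|V|/n)^j$. Put

$$G=\Big\lfloor\frac{\ln n}{2\ln(K|V|)}\Big\rfloor .$$

The expected number of cycles through at most $G$ links is at most $G\sqrt n$. Delete all sources of all links on these cycles. This set is negligible with probability $1-o(1)$.

Each remaining source gets one route. It passes through the source's shared links in any order and ends at a new destination node, with private links joining the consecutive pieces. The route has at most $e^{\theta B}$ hops.

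The network has no cycle of length at most $G$. To see this, contract the shared links in such a cycle and extract a simple cycle of private links. The private links of one source form a path, so this cycle splits into at least two maximal segments belonging to single sources. The segments give a closed non-backtracking walk in the incidence graph. That walk contains a cycle through at most $G$ links, and all such cycles were removed.

### D.4. Upper bound in the NO case

**Lemma 5.** *Assume (P) and the NO condition with $\gamma\le\eta\theta_1e^{-Lk}$. If $G$ exceeds a constant independent of $V$ and $n$, then every feasible allocation has utility at most $(\Gamma(\theta)+2\varepsilon)Zn$. This holds even if it uses arbitrary undirected paths.*

*Proof.* Decompose the flows into simple paths. Any path other than the prescribed route has more than $G-e^{\theta B}$ links. The total capacity is $O(n)$, so these paths carry a total rate $O(n/G)$. For large $G$, the sources that receive more than $\eta$ from them form a negligible set.

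Round the rate on each prescribed route down to a multiple $r_s^-$ of $\eta$, and give deleted sources $r^-_s=0$. Outside the negligible set, $r_s\le r_s^-+2\eta$.

Let $R_i$ be the value of $r^-$ at a uniform source of type $i$. Let $S_i$ be the sum of $r^-$ over a fresh group of that type. By (P), Lemma 4 applies and provides $\lambda\in[\theta_1,L]$.

Let $g(v)$ be the average of $e^{\lambda(r_s^--1)}$ over the type-$i$ copies of $v$. The NO condition gives

$$\big(\mathbb E e^{\lambda R_i}\big)^k\le\mathbb E e^{\lambda S_i}+\gamma e^{Lk}\le(1+\gamma e^{Lk})\,\mathbb E e^{\lambda S_i}.$$

Hence $\beta_\lambda(R_i)\le(1-\theta_1/\lambda)x_i+\eta$. By (13), the lottery $R_i'=\min\{1,R_i+2\eta\}$ satisfies

$$\beta_\lambda(R_i')\le(1-\theta_0/\lambda)x_i .$$

The total utility is at most $n\sum_i\mathbb E\,U_i(R_i')+\varepsilon Zn$. Now apply (11) with $t=\theta_0/\lambda$. ∎

### D.5. Proof of (i)

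Take $(V,\mathcal D)$ from Theorem 3, with $\gamma$ small in terms of $B$ and the earlier constants. A value of $n$ polynomial in $|V|$ makes $G$ large enough for Lemma 5.

In the YES case, give each type-$i$ copy of $v$ the rate $\phi_i(\chi(v))$, and silence all members of unbalanced groups. The expected number of silenced sources is at most $\gamma\bar dn$. For small $\gamma$, they form a negligible set with probability at least $0.99$. Each shared link now carries at most $k\sum_ip_iy_i\le c$. By (12), after three negligible sets are discarded,

$$\mathrm{OPT}\ge(1-4\varepsilon)Zn .$$

In the NO case, Lemma 5 applies with probability $1-o(1)$. Total utility is always $O(n)$. A constant number of runs of an algorithm with ratio $\rho$ would therefore distinguish the two cases with bounded error, giving $\mathrm{NP}\subseteq\mathrm{BPP}$.

### D.6. Proof of (ii) and (iii)

Let $V$ be a single point. The NO condition then holds trivially, and $G$ is of order $\log n$. With probability $1-o(1)$, both deleted sets are negligible and the resulting network $\mathcal G$ obeys the bound of Lemma 5.

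For (ii) we use a covering argument of the type in [28]. Fix a $\delta$-balanced word $\omega\in\Omega^k$. Create sources $(s,z)$ and shared links $(l,z)$ for all $z\in\Omega$. If $s$ occupies position $j$ in a group of $l$, let $(s,z+\omega_j)$ use $(l,z)$. Keep the order of links along each route. The resulting network $\tilde{\mathcal G}$ is an $M$-fold cover of $\mathcal G$.

Give $(s,z)$ the rate $\phi_i(z)$, where $i$ is the type of $s$. Each group sees a translate of $\omega$, so this allocation is feasible. Its utility is at least $(1-3\varepsilon)ZMn$.

Compare $\tilde{\mathcal G}$ with $M$ disjoint copies of $\mathcal G$, using uniformly random distinct identifiers in both. Neighborhoods of radius less than $G/2-1$ are trees isomorphic to their images in $\mathcal G$, and routes have bounded length. After $o(\log n)$ rounds, corresponding sources in the two networks therefore have identically distributed outputs. By Lemma 5, the algorithm earns at most $(\Gamma(\theta)+2\varepsilon)ZMn$ on the disjoint copies. The same bound then holds in expectation on $\tilde{\mathcal G}$. This proves (ii).

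For (iii), the rates $y_i$ are feasible in $\mathcal G$, so (7) gives $\mathrm{REL}\ge(1-3\varepsilon)Zn$.

For the Lasserre bound, note that the groups of one type without a repeated source are $O(n)$ independent uniform tuples. Links with a repeated source have been emptied. Apply Lemma 3 to each type, with the constraint that each of these groups be $\delta$-balanced. Take the product of the resulting pseudoexpectations and average it over the permutations of $\Omega$. The color $\chi(s)$ of each source is then uniform.

Substitute $\phi_i(\chi(s))^{1/\ell}$ for the variable $r_s^{1/\ell}$ of each remaining source. Every constraint polynomial becomes a function of boundedly many colors that is non-negative when the groups involved are balanced. Its positive part is a square, and its negative part is a sum of multiples of violation indicators. We thus obtain a feasible point of the Lasserre relaxation of order linear in $n$. By (12), its value is at least $(1-3\varepsilon)Zn$. ∎

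## APPENDIX E. PROOF OF PROPOSITION 2

**(b)** Concavity of $\hat U$ shows that $U(r)/r$ is largest at $r=b$. Hence $\hat U(x)\le xU(b)/b$, with equality for $x\le b$. Put $A=\sup_za(\theta z)U(z)/z$. Since $a$ is decreasing, this supremum may be restricted to $z\le b$.

The line $v\mapsto v-u$ is tangent to the convex function $a(u)(e^v-1)$ at $v=\ln(1/a(u))$. Taking $u=\theta z$ and $v=\lambda z$ gives $(\lambda-\theta)U(z)\le A(e^{\lambda z}-1)$. Therefore

$$U^{[\lambda]}(y)\le A\,\frac{e^{\lambda y}-1}{\lambda-\theta}\qquad(\lambda>\theta).$$

Let $x\to0$ and put $\lambda_0=x^{-1/2}$. For $\lambda\le\lambda_0$, use this bound with $y=(1-\theta/\lambda)x$. For $\lambda>\lambda_0$, use it for the larger quantity $U^{[\lambda_0]}(x)$. Both cases give $(1+o(1))Ax$, uniformly in $\lambda$. Thus $\Gamma(\theta)\le Ab/U(b)$.

Conversely, fix $z\le b$. Put $a=a(\theta z)$, $\lambda=z^{-1}\ln(1/a)$ and $t=\theta/\lambda$. Then $(\lambda-\theta)z=1-a$ and $1-t\ge a$.

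- If $ax\le z$, play $z$ with probability $ax/z$ and 0 otherwise. Then $\ln\mathbb E e^{\lambda R}\le(\lambda-\theta)x$, and the expected utility is $axU(z)/z$.
- If $ax>z$, play the constant $ax\le(1-t)x$. Its utility is at least $axU(z)/z$ when $ax\le b$, and it equals $\hat U(ax)\ge a\hat U(x)$ otherwise.

In every case the utility is at least $a\frac{U(z)/z}{U(b)/b}\hat U(x)$, which proves (b).

**(a)** Combine (9) with (b) for the unit step at $r=1$.

**(c)** The argument is that of Chebyshev's extremal problem for monotone polynomials. The facts about orthogonal polynomials are in [29].

Rescale so that $x=1$ and $U(1)=1$. Then $P$ is non-decreasing on some $[0,Y]$ with $Y\ge1$, and $\int_0^1P'=1$. Write $\ell-1=2n+h$ with $h\in\{0,1\}$. The Markov–Lukács theorem gives

$$P'(y)=y^hF(y)^2+y^{1-h}(1-y)\tilde F(y)^2,\qquad\deg F\le n .$$

Hence $\int_0^1y^hF^2\le1$, and $P'(y)\le y^hF(y)^2$ for $y\ge1$.

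Let $F_*$ be the orthonormal polynomial of degree $n$ for the weight $y^h$ on $[0,1]$. Its leading coefficient is $\sqrt{\ell C_\ell}$, the largest possible under this norm bound. Under the same bound, the value at a given $y\ge1$ is maximized by a Christoffel–Darboux kernel polynomial, whose $n$ zeros lie in $(0,1)$. Consequently $F(y)^2\le\ell C_\ell y^{2n}$ for $y\ge1$.

It follows that $P'(y)\le\ell C_\ell y^{\ell-1}$ for $y\ge1$, that is, $U'(r)\le C_\ell$ for $r\ge1$. So $U(r)\le1+C_\ell r$ throughout, and $\hat U(1)\le1+C_\ell$.

For the other direction, take $P'=y^hF_*^2$. Then $P(1)=1$, and $\hat U(1)\ge P(Y)/Y^\ell\to C_\ell$ as $Y\to\infty$. ∎
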